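# The nondegenerate fuzzy optimality condition in norm for smooth constraints: characterizations by spreading models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghia (2012) proved that local minimizers in Asplund spaces satisfy a nondegenerate fuzzy multiplier rule without qualification conditions, the residual being small in the weak\* topology. We ask in which Banach spaces $X$ the residual can always be made small in norm, for programs with a locally Lipschitz cost, a closed convex geometric constraint and finitely many smooth constraints. For constraints that are differences of convex functions with uniformly continuous derivatives, this is possible if and only if $X$ is reflexive and the spreading models of normalized weakly null sequences in $X^*$ are uniformly equivalent to the basis of $\ell_1$. For arbitrary constraints with uniformly continuous derivatives, it is possible on every closed subspace of $X$ if and only if $X$ is reflexive and all such spreading models in $X$ are equivalent to the basis of $c_0$. Thus the norm rule for these programs holds in Tsirelson's original space. In every infinite-dimensional superreflexive space it fails for a linear cost and one $C^\infty$ constraint, even if norm convergence of the residuals is relaxed to sequential weak\* convergence.

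*MSC:* 49J52, 49K27, 90C48, 46B20

*Keywords:* Fuzzy optimality condition; Qualification condition; Approximate KKT condition; Spreading model; Tsirelson space

## 1. Introduction

This paper concerns multiplier rules for the program

$$\begin{cases} \text{minimize } \varphi_0(x) \text{ subject to} \\ \varphi_k(x) \le 0, \quad k = 1, \dots, m, \\ \varphi_k(x) = 0, \quad k = m+1, \dots, m+r, \\ x \in \Omega, \end{cases} \tag{1.1}$$

on a real Banach space $X$. Let $\bar x$ be a local solution. Suppose first that $\varphi_0,\dots,\varphi_m$ are lower semicontinuous, the other constraints are continuous, and $\Omega$ is closed. Borwein, Treiman and Zhu [1] obtained a fuzzy multiplier rule for such data in reflexive spaces, in which the multiplier of the cost may vanish. Nghia [2, Theorem 3.1] discovered that, in Asplund spaces, this multiplier can be taken equal to one with no qualification condition. For every weak\* neighborhood $V^*$ of the origin there are points $x_k,\widehat x$ arbitrarily close to $\bar x$ and numbers $\lambda_k\ge0$ with

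$$0 \in \widehat{\partial}\varphi_0(x_0) + \sum_{k=1}^{m} \lambda_k \widehat{\partial}\varphi_k(x_k) + \sum_{k=m+1}^{m+r} \lambda_k\big(\widehat{\partial}\varphi_k(x_k) \cup \widehat{\partial}(-\varphi_k)(x_k)\big) + \widehat{N}(\widehat{x}; \Omega) + V^*. \tag{1.2}$$

Inclusion (1.2) controls the residual in finitely many directions only. A stopping test measures its norm, and a passage to sequential limits needs at least a weak\* null *sequence* of residuals. For differentiable constraints one therefore wants the following statement, which we call the *strong rule*: for every $\varepsilon>0$ there are $x_0\in\mathbb B_\varepsilon(\bar x)$, $x\in\Omega\cap\mathbb B_\varepsilon(\bar x)$ and $\lambda\in\mathbb R^m_+\times\mathbb R^r$ such that

$$0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^{m+r}\lambda_k\nabla\varphi_k(x)+\widehat N(x;\Omega)+\varepsilon\mathbb B^*,\qquad \sum_{k=1}^{m+r}|\lambda_k\varphi_k(x)|\le\varepsilon. \tag{1.3}$$

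In finite dimensions, conditions of this kind are known as approximate KKT conditions [3]. Their infinite-dimensional versions [4–6] rest on additional semicontinuity assumptions on the data. The closest result is due to Börgens, Kanzow, Mehlitz and Wachsmuth [5, Proposition 3.3]. It gives a norm-small residual when $X$ is reflexive, the cost is smooth and weakly sequentially lower semicontinuous, and the constraints have a weak closedness property. An operator constraint on $\ell_1$ shows that reflexivity cannot simply be omitted [5, Example 3.6]. The norm form of the fuzzy sum rule is also known to fail for lower semicontinuous functions in infinite dimensions [7]. These results do not say in which spaces smoothness of the constraints is enough for (1.3).

We answer this question in terms of the linear geometry of $X$. Let $\varphi_0$ be locally Lipschitz and let $\Omega$ be closed and convex. Properties (L) and (C), defined in Section 2, require that the spreading models of $X^*$ be uniformly of $\ell_1$ type and that those of $X$ be of $c_0$ type, respectively.

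- The strong rule holds on $X$ for all constraints that are differences of convex functions with uniformly continuous derivatives if and only if $X$ is reflexive and has (L) (Theorem 3.1).
- It holds on every closed subspace of $X$ for all constraints with uniformly continuous derivatives if and only if $X$ is reflexive and has (C) (Theorem 3.2).
- If $X$ is reflexive and fails (L), then a proper closed subspace has a local $C^\infty$ description whose sequential multiplier cone at the origin is $\{0\}$ (Theorem 3.3).

In the first two statements nothing is gained by passing to $C^\infty$ data or to weak\* convergent sequences. In particular, the neighborhoods in (1.2) cannot be replaced by sequences in any infinite-dimensional Hilbert, Lebesgue or Sobolev space. On the other hand, there are infinite-dimensional spaces in which every $C^2$ program of the above form satisfies (1.3).

Section 2 collects the tools. Section 3 states the main results and their consequences. Section 4 contains five lemmas, followed by the proofs of the theorems. The sufficiency parts combine the usual penalty argument with automatic weak continuity, which under (C) comes from an idea of Wells [8] and Hájek [9]. For necessity we construct a smooth equation that encodes a backward orbit of a discontinuous map of $[0,1]$, although the map has no such orbit. The device of activating blocks of coordinates at times accumulating at zero is borrowed from counterexamples to Peano's theorem; see Godunov [10].

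We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$, $U$ for the open unit ball of $X$, and $\mathbb B_\rho(x):=x+\rho\mathbb B$. For $F:X\rightrightarrows X^*$, the set $\operatorname{Lim\,sup}_{x\to\bar x}F(x)$ consists of the weak\* limits of sequences $x_\nu^*\in F(x_\nu)$ with $x_\nu\to\bar x$.

## 2. Preliminaries

The *Fréchet subdifferential* of a function $f$ at a point $x$ where it is finite is

$$\widehat\partial f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge0\Big\}.$$

The *Fréchet normal cone* $\widehat N(x;\Omega)$ is the Fréchet subdifferential of the indicator function of $\Omega$. For convex $\Omega$ it is the normal cone of convex analysis. We need one case of the fuzzy sum rule.

**Lemma 2.1** ([11, Theorem 2.33]). *Let $X$ be Asplund, let $C\subset X$ be closed, and let $\bar x$ be a local minimizer on $C$ of a function $f$ that is Lipschitz around $\bar x$. For every $\eta>0$ there are $x_0\in\mathbb B_\eta(\bar x)$ and $z\in C\cap\mathbb B_\eta(\bar x)$ with $0\in\widehat\partial f(x_0)+\widehat N(z;C)+\eta\mathbb B^*$.*

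A function is *uniformly smooth* around $\bar x$ if its Fréchet derivative exists and is uniformly continuous on a ball centered at $\bar x$. It is *smooth d.c.* around $\bar x$ if, on such a ball, it is a difference of two convex uniformly smooth functions. Every $C^2$ function is uniformly smooth around each point, and in a Hilbert space it is also smooth d.c. If $\omega$ is the modulus of continuity of $\nabla f$ on a ball containing $x\pm v$, then

$$\big|\tfrac12\big(f(x+v)+f(x-v)\big)-f(x)\big|\le\|v\|\,\omega(\|v\|). \tag{2.1}$$

Every normalized weakly null sequence has a basic subsequence $(x_n)$ for which the limits

$$\Big\|\sum_{i=1}^k a_i\tilde x_i\Big\|:=\lim_{\substack{n_1\to\infty\\ n_1<\dots<n_k}}\Big\|\sum_{i=1}^k a_ix_{n_i}\Big\|$$

exist for every $k$, uniformly for bounded coefficients. The sequence $(\tilde x_i)$ is its *spreading model*. Throughout the paper this term refers only to models generated by normalized weakly null sequences. They are *suppression unconditional*: deleting terms from $\sum a_i\tilde x_i$ does not increase the norm. See [12, Section 1] for these facts. By convexity,

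$$\Big\|\sum b_i\tilde x_i\Big\|\le\Big\|\sum a_i\tilde x_i\Big\|\quad\text{whenever } 0\le b_i\le a_i. \tag{2.2}$$

**Definition 2.2.** We say that $X$ has property

**(L)** if there is $c\in(0,1]$ such that $\|\tilde x_1^*+\dots+\tilde x_k^*\|\ge ck$ for all $k$ and all spreading models $(\tilde x_i^*)$ of $X^*$;

**(C)** if $\sup_k\|\tilde x_1+\dots+\tilde x_k\|<\infty$ for every spreading model $(\tilde x_i)$ of $X$.

These are the usual ways of saying that the models are uniformly equivalent to the unit vector basis of $\ell_1$, or equivalent to that of $c_0$. Both properties hold vacuously in finite dimensions.

We use three results from Banach space theory.

**Lemma 2.3.**

(a) ([12, Proposition 3.2]) *Given spreading models $(\tilde x_i^{\,n})_i$ of $X$, $n\in\mathbb N$, there are a spreading model $(\tilde y_i)$ of $X$ and a constant $K$ such that $\|\sum a_i\tilde x_i^{\,n}\|\le 2^nK\|\sum a_i\tilde y_i\|$ for all $n$ and all finitely supported $(a_i)$.*

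(b) ([13]; see [14, Theorem 3]) *Every normalized weakly null sequence has a basic subsequence $(x_n)$ such that $\|\sum_{n\in F}a_nx_n\|\le3\|\sum_n a_nx_n\|$ whenever $|F|\le\min F$.*

(c) ([15]) *If $Y$ is not reflexive, there are bounded sequences $(y_j)\subset Y$ and $(y_k^*)\subset Y^*$ with $\langle y_k^*,y_j\rangle=1$ for $k\le j$ and $\langle y_k^*,y_j\rangle=0$ for $k>j$.*

## 3. Nondegenerate optimality conditions in norm

We say that the strong rule *holds on $X$ for a class of constraints* if it holds at every local solution $\bar x$ of every program (1.1) on $X$ in which $\varphi_0$ is Lipschitz around $\bar x$, $\Omega$ is closed and convex, and $\varphi_1,\dots,\varphi_{m+r}$ belong to that class around $\bar x$. No qualification condition and no weak semicontinuity are assumed.

**Theorem 3.1.** *For a Banach space $X$ the following are equivalent.*

(i) *The strong rule holds on $X$ for smooth d.c. constraints.*

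(ii) *Whenever $\bar x$ is a local minimizer of $u^*\in X^*$ on $\{\varphi=0\}$, where $\varphi$ is a difference of two convex $C^\infty$ functions near $\bar x$, we have*

$$-u^*\in\operatorname*{Lim\,sup}_{x\to\bar x}\ \mathbb R\,\nabla\varphi(x). \tag{3.1}$$

(iii) *$X$ is reflexive and has property* (L).

The d.c. structure can be dropped if the rule is also required on subspaces.

**Theorem 3.2.** *For a Banach space $X$ the following are equivalent.*

(i) *The strong rule holds on every closed subspace of $X$ for uniformly smooth constraints.*

(ii) *Every closed subspace of $X$ satisfies assertion* (ii) *of Theorem* 3.1.

(iii) *$X$ is reflexive and has property* (C).

The necessity of (L) follows from a stronger statement.

**Theorem 3.3.** *Let $X$ be reflexive without property* (L). *There are a closed subspace $Z$ of infinite codimension and a function $\varphi:U\to[0,\infty)$ with the following properties.*

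(a) *$\varphi$ is a difference of two convex $C^\infty$ functions whose derivatives of each order are bounded on $U$.*

(b) *$\varphi^{-1}(0)=Z\cap U$.*

(c) *If $x_\nu\in U$ tends weakly to $0$, $\lambda_\nu\in\mathbb R$, and $\lambda_\nu\nabla\varphi(x_\nu)\xrightarrow{w^*}x^*$, then $x^*=0$.*

*For $X=\ell_p$, $1<p<\infty$, one can take $Z=\{0\}$.*

Since $\varphi\ge0$, the constraint may be read as an equality or as an inequality. By (1.2), every element of $Z^\perp$ is a weak\* limit of a *net* of functionals $\lambda\nabla\varphi(x)$ with $x\to0$. By (c), only the zero functional is the limit of such a *sequence*. In $\ell_2$ the first set of limits is the whole space and the second is a single point.

**Corollary 3.4.** (a) *The strong rule holds for uniformly smooth constraints on Tsirelson's original space and on its closed subspaces.*

(b) *Condition* (3.1), *and hence the strong rule, fails for some linear cost and one $C^\infty$ constraint on every nonreflexive space, on every infinite-dimensional superreflexive space, and on the dual of Tsirelson's original space.*

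**Proof.** Tsirelson's space [16] is reflexive. It has a basis for which a sum of $k$ successive normalized blocks supported after the $k$th coordinate has norm at most $2$. A normalized weakly null sequence has a subsequence that is an arbitrarily small perturbation of a block sequence. Hence this space has (C), and its dual fails (L).

If $X$ is infinite-dimensional and superreflexive, then $X^*$ has spreading models. None of them is equivalent to the basis of $\ell_1$, because $X^*$ does not contain the spaces $\ell_1^k$ uniformly. So $X$ fails (L). Now apply Theorems 3.1 and 3.2. □

**Example 3.5.** Polynomial constraints cannot always detect the failure. Let $X$ be the dual of Schlumprecht's reflexive space $S$ [17]. A sum of $k$ distinct basis vectors of $S$ has norm $k/\log_2(k+1)$. Thus $X$ fails (L), and Theorem 3.3 applies.

On the other hand, a sum of $k$ successive normalized blocks in $X$ has norm at most $\log_2(k+1)$. This forces every continuous polynomial on $X$ to be weakly sequentially continuous; cf. Farmer [18]. Indeed, a homogeneous counterexample of least degree would be asymptotically additive along a weakly null sequence, and so would grow linearly in $k$ on such sums. By Lemma 4.1 below, the strong rule holds on $X$ for polynomial constraints of all degrees.

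**Remark 3.6.** Suppose that the strong rule is required for all uniformly smooth constraints on $X$ alone. Then reflexivity with (C) is sufficient, and reflexivity with (L) is necessary. We do not determine the exact condition for this variant.

## 4. Proofs of the main results

The first lemma is the standard penalty argument, as in [5, Proposition 3.3], combined with Lemma 2.1.

**Lemma 4.1.** *Let $X$ be reflexive and let $\bar x$ be a local solution of* (1.1), *with $\varphi_0$ Lipschitz around $\bar x$ and $\Omega$ closed and convex. If $\varphi_1,\dots,\varphi_{m+r}$ are $C^1$ and weakly sequentially continuous on some ball $\mathbb B_\rho(\bar x)$, then the strong rule holds at $\bar x$.*

**Proof.** Let $C$ be the intersection of the feasible set with $\mathbb B_\rho(\bar x)$, and let $0<\eta<\min\{\varepsilon,\rho\}/3$. Lemma 2.1 gives $x_0\in\mathbb B_\eta(\bar x)$, $z\in C\cap\mathbb B_\eta(\bar x)$ and $z^*\in\widehat N(z;C)$ with

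$$0\in\widehat\partial\varphi_0(x_0)+z^*+\eta\mathbb B^*. \tag{4.1}$$

Choose $\delta\in(0,\eta)$ so that $\langle z^*,x-z\rangle\le\eta\|x-z\|$ on $C\cap\mathbb B_\delta(z)$. Put

$$g(x):=2\eta\|x-z\|-\langle z^*,x-z\rangle,\qquad p:=\sum_{k=1}^m\max\{\varphi_k,0\}^2+\sum_{k=m+1}^{m+r}\varphi_k^2.$$

For $\nu\in\mathbb N$, weak compactness gives a minimizer $x_\nu$ of $g+\nu p$ on $\Omega\cap\mathbb B_\delta(z)$. Comparison with $z$ shows that $g(x_\nu)+\nu p(x_\nu)\le0$. A weak subsequential limit $y$ of $(x_\nu)$ is therefore feasible and satisfies $\eta\|y-z\|\le g(y)\le0$. Hence $x_\nu\to z$ weakly, and

$$2\eta\|x_\nu-z\|+\nu p(x_\nu)\le\langle z^*,x_\nu-z\rangle\to0.$$

For large $\nu$ the point $x_\nu$ is interior to $\mathbb B_\delta(z)$, so

$$z^*\in\nu\nabla p(x_\nu)+\widehat N(x_\nu;\Omega)+2\eta\mathbb B^*.$$

Take $\lambda_k:=2\nu\max\{\varphi_k(x_\nu),0\}$ for $k\le m$ and $\lambda_k:=2\nu\varphi_k(x_\nu)$ for $k>m$. Then $\sum|\lambda_k\varphi_k(x_\nu)|=2\nu p(x_\nu)\to0$, and (4.1) yields (1.3). □

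The next two lemmas show that (L) and (C) make weak continuity automatic. The first adapts the dyadic tree argument of James [19].

**Lemma 4.2.** *Let $X$ be reflexive and have* (L) *with constant $c$. Every convex function $h$ with uniformly continuous derivative on $\mathbb B$ is weakly sequentially continuous on $\rho\mathbb B$, where $\rho:=c/130$.*

**Proof.** Let $x_n\to x$ weakly in $\rho\mathbb B$. The sequence $p_n:=\nabla h(x_n)$ is bounded. Convexity gives

$$h(x)\le\liminf h(x_n),\qquad h(x_n)\le h(x)+\langle p_n,x_n-x\rangle.$$

So it suffices to show that $\{p_n\}$ is relatively norm compact.

Suppose it is not. After passing to a subsequence, $p_n\to p$ weakly, $\|p_n-p\|\to a>0$, $\|p_n-p\|\le2a$, and the normalized sequence $(p_n-p)/\|p_n-p\|$ generates a spreading model. Let $K$ be the convex hull of the $p_n$. For $y\in\mathbb B$, the subgradient inequalities at $x_n$ and $x_1$ give

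$$\langle p_n,y-x_1\rangle-h(y)+h(x_1)\le\langle p_n-p_1,x_n-x_1\rangle\le8a\rho.$$

The bound $8a\rho$ remains valid when $p_n$ on the left is replaced by any $q\in K$. Put $\kappa:=ca/8$ and

$$H(q):=\max_{y\in\mathbb B}\big\{\langle q,y-x_1\rangle-h(y)+h(x_1)-\kappa\|y-x_1\|\big\},\qquad q\in K.$$

Then $0\le H\le8a\rho$. The maximum is attained by reflexivity, and a maximizer $y_q$ satisfies $\kappa\|y_q-x_1\|\le8a\rho$. Thus $\|y_q\|\le\rho+64\rho/c\le1/2$.

Fix $s\in(0,1/2]$ with $\omega(s)\le\kappa/2$, where $\omega$ is the modulus of $\nabla h$. Suppose that $q\pm d\in K$ and $\|d\|\ge2\kappa$. Take a unit vector $v$ with $\langle d,v\rangle=\|d\|$. Testing $H(q\pm d)$ at $y_q\pm sv$ and using (2.1), we obtain

$$\tfrac12\big(H(q+d)+H(q-d)\big)\ge H(q)+s\big(\|d\|-\omega(s)-\kappa\big)\ge H(q)+s\kappa/2. \tag{4.2}$$

Fix $N$ and indices $n_1<\dots<n_{2^N}$. For a dyadic interval $D\subset\{1,\dots,2^N\}$, let $q_D$ be the average of the $p_{n_i}$ with $i\in D$. If $|D|>1$, the averages over its two halves are $q_D\pm d_D$. By suppression unconditionality and (L), the limit of $\|d_D\|$ as $n_1\to\infty$ is at least $ca/2=4\kappa$. So (4.2) applies to every such $D$ when $n_1$ is large.

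Descending through the $N$ generations of intervals, we find $i$ with $H(p_{n_i})\ge Ns\kappa/2$. For large $N$ this contradicts $H\le8a\rho$. □

The finite-dimensional estimate behind the following lemma is due to Hájek [9]. We include a short proof of the form we need.

**Lemma 4.3.** *If $X$ has* (C), *there is $\rho>0$ such that every function $f$ with uniformly continuous derivative on $\mathbb B$ is weakly sequentially continuous on $\rho\mathbb B$.*

**Proof.** The suprema in (C) have a common bound $M\ge1$. Otherwise, choose spreading models whose suprema exceed $4^n$. Lemma 2.3(a) then produces one whose supremum is infinite. Put $\rho:=1/(5M)$.

Suppose the conclusion fails. After changing the sign of $f$ if necessary, there are $\varepsilon>0$, $x\in\rho\mathbb B$ and a weakly null sequence $(y_n)\subset2\rho\mathbb B$ with $f(x+y_n)-f(x)\ge\varepsilon$. We may assume that $\|y_n\|$ has a positive limit and that $y_n/\|y_n\|$ generates a spreading model. By (2.2), for each $k$ there are $n_1<\dots<n_k$ such that the operator $Aa:=\sum_{i\le k} a_iy_{n_i}$ satisfies $\|Aa\|\le4M\rho$ on $[0,1]^k$. Hence $x+A[0,1]^k\subset\mathbb B$, and $\|Aa\|\le2\|a\|_\infty$ for all $a\in\mathbb R^k$.

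Let $F$ be the average of $a\mapsto f(x+Aa)$ over all permutations of the coordinates. This symmetric function on $[0,1]^k$ satisfies

$$F(1,0,\dots,0)-F(0)\ge\varepsilon.$$

It is Lipschitz for $\|\cdot\|_\infty$ with constant $L:=2\sup_{\mathbb B}\|\nabla f\|$. By (2.1), for $a\pm v\in[0,1]^k$ and $\|v\|_\infty\le\delta$,

$$\big|\tfrac12\big(F(a+v)+F(a-v)\big)-F(a)\big|\le2\delta\,\omega(2\delta). \tag{4.3}$$

Fix positive integers $N,Q$, and put $\delta:=1/N$ and $k:=2^{Q+2}-1$. Let $b\in[0,1]^{k-1}$ be the nonincreasing vector with $2^j$ entries equal to $1-(j-1)/Q$, for $j=1,\dots,Q+1$. Call these entries the $j$th group.

Given $s\in\{\delta,2\delta,\dots,1-\delta\}$, multiply half of each group by $s+\delta$ and the other half by $s-\delta$, obtaining a vector $a^+$. Exchanging the two factors gives a vector $a^-$. The vectors $a^\pm$ are permutations of each other, and their midpoint is $sb$.

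The nonincreasing rearrangement of $a^+$ is within $1/Q$ of $(s+\delta)b$. Indeed, $a^+\le(s+\delta)b$. Also, for $j\le Q$, the first $j+1$ groups contain $2^{j+1}-1$ entries multiplied by $s+\delta$, which exceeds the total length of the first $j$ groups.

Symmetry and (4.3) now give, for $t\in\{0,1\}$,

$$|F(t,(s+\delta)b)-F(t,sb)|\le2\delta\,\omega(2\delta)+L/Q.$$

Summing over $s$, and using the Lipschitz bound between $0$ and $\delta b$, we get

$$|F(t,b)-F(t,0)|\le L\delta+2\omega(2\delta)+NL/Q.$$

Finally, the nonincreasing rearrangements of $(1,b)$ and $(0,b)$ differ by at most $1/Q$. Therefore

$$\varepsilon\le2L\delta+4\omega(2\delta)+(2N+1)L/Q.$$

Letting $Q\to\infty$ and then $N\to\infty$ gives a contradiction. □

We turn to necessity.

**Lemma 4.4.** *If $X$ is not reflexive, then assertion* (ii) *of Theorem* 3.1 *fails.*

**Proof.** Choose $u\in X$ and $u^*\in X^*$ with $\langle u^*,u\rangle=1$. Apply Lemma 2.3(c) in $Y:=\ker u^*$, and extend the functionals to $X$ by $\langle y_k^*,u\rangle=0$. Let $y_0^*$ be a weak\* cluster point of $(y_k^*)$. It annihilates $u$ and every $y_j$. Writing $t:=\langle u^*,x\rangle$, put

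$$\varphi(x):=\langle y_0^*,x\rangle^2+\sum_{k\ge1}2^{-k}\big(\langle y_k^*,x\rangle-t^2\big)^2.$$

On $U$, the second derivative of this polynomial in a direction $v$ is at least $-K\langle u^*,v\rangle^2$ for some constant $K\ge0$. So $\varphi$ is the difference of the convex polynomials $\varphi+Kt^2$ and $Kt^2$ on $U$.

If $\varphi(x)=0$, then $\langle y_k^*,x\rangle=t^2$ for all $k\ge1$, whence $t^2=\langle y_0^*,x\rangle=0$. Thus the origin minimizes $u^*$ on $\{\varphi=0\}$.

For every $x$,

$$\langle\nabla\varphi(x),u+2ty_j\rangle=-4t\sum_{k>j}2^{-k}\big(\langle y_k^*,x\rangle-t^2\big)\to0\qquad(j\to\infty).$$

Hence $|\langle\nabla\varphi(x),u\rangle|\le2|t|\sup_j\|y_j\|\,\|\nabla\varphi(x)\|$. Weak\* convergent sequences are bounded, so every element of $\operatorname{Lim\,sup}_{x\to0}\mathbb R\nabla\varphi(x)$ annihilates $u$. The functional $-u^*$ does not. □

The next proof uses a known bound on the number of large coefficients; see the discussion in [14, Section 1].

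**Lemma 4.5.** *A reflexive space without* (C) *has a closed subspace without* (L).

**Proof.** Let $(x_n)$ generate a spreading model for which $\Lambda_k:=\|\tilde x_1+\dots+\tilde x_k\|$ is unbounded. We may assume that $(x_n)$ satisfies Lemma 2.3(b). Let $Y$ be its closed span and let $x_n^*\in Y^*$ be the coefficient functionals. Then $1\le\|x_n^*\|\le3$. The sequence $(x_n^*)$ is weak\* null, hence weakly null.

Fix $\eta>0$ and choose $k$ with $\eta\Lambda_k>4$. Choose $n_0\ge k$ so that

$$\Big\|\sum_{i\le k}a_ix_{n_i}\Big\|\ge\Big\|\sum_{i\le k}a_i\tilde x_i\Big\|-1\quad\text{for } n_0\le n_1<\dots<n_k,\ |a_i|\le3.$$

Suppose a vector in the unit ball of $Y$ had $k$ coefficients at least $\eta$ with indices at least $n_0$. Lemma 2.3(b) and (2.2) would give $3\ge\eta\Lambda_k-1>3$. So such a vector has at most $n_0+k$ coefficients that are at least $\eta$. Consequently,

$$\Big\|\sum_{n\in F}x_n^*\Big\|\le\eta|F|+3(n_0+k)\quad\text{for every finite } F.$$

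Pass to a subsequence of $(x_n^*)$ whose norms converge and whose normalization generates a spreading model. As $\eta$ was arbitrary, this model satisfies $\|\tilde x_1^*+\dots+\tilde x_N^*\|/N\to0$. □

**Proof of Theorem 3.3.** Each coordinate of $x$ will serve as the time variable of an infinite system of equations. That system is inconsistent at every nonzero time. Nevertheless, a change of time can be compensated by a much smaller change of the coordinates.

*Step 1: coordinates.* Put $\tau_n:=4^{-n}/40$. Since (L) fails, for each $n$ there are an integer $N_n$ and a normalized weakly null sequence in $X^*$ in which any $N_n$ distinct terms have a sum of norm less than $\tau_nN_n/2$. At each $x\in U$, fewer than $N_n$ terms of this sequence take a value at least $\tau_n/2$.

Let $I:=\mathbb N^3$ and fix a bijection $\iota:\mathbb N\to I$. In the order given by $\iota$, choose distinct functionals $e^*_{j,n,k}$, taking $e^*_{j,n,k}$ from the $n$th sequence. By Mazur's selection argument, taking each term far enough along its sequence produces a basic sequence with basis constant at most $2$. Let $E$ be its closed span. The Hahn–Banach theorem and reflexivity provide biorthogonal vectors $e_i\in X$, $i\in I$, with $\|e_i\|\le4$. Put

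$$\xi_i(x):=\langle e_i^*,x\rangle,\qquad t_j:=\xi_{\iota(j)},\qquad Z:=\bigcap_{i\in I}\ker e_i^*.$$

We call $\{(j,n,k)\mid k\in\mathbb N\}$ the *block* $(j,n)$. For $X=\ell_p$ we can use all the coordinate functionals, indexed by $I$, with any $N_n>(2/\tau_n)^p$. Then $Z=\{0\}$.

*Step 2: the function.* Fix three $C^\infty$ functions on $\mathbb R$:

- a convex function $\theta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\theta(1)=1$;
- an even function $\sigma$ with values in $[0,1]$ and $|\sigma'|\le4$, equal to $0$ for $|t|\le1/2$ and to $1$ for $|t|\ge1$;
- a function $\gamma$ with values in $[0,1]$, equal to $1$ on $[2,4]$ and to $0$ outside $(1,8)$.

Put $\sigma_n(t):=\sigma(2^nt)$, $\gamma_1(z):=z$, and $\gamma_k(z):=\gamma(2^kz)$ for $k\ge2$. Then

$$\gamma_k(0)=0\ \text{ for all }k,\qquad \max_k\gamma_k(z)=1\ \text{ on }(0,1],\qquad \sum_k\gamma_k(z)\le4\ \text{ on }[0,1]. \tag{4.4}$$

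On $U$ define

$$\psi_{j,n}:=\sum_{k}\theta\big(2\xi_{j,n,k}/\tau_n-1\big).$$

The sum is locally finite, because the functionals in a block are normalized and weakly null. At each point fewer than $N_n$ terms contribute to the sum or to its derivatives. So $\psi_{j,n}$ is a nonnegative convex $C^\infty$ function whose derivatives of each order are bounded on $U$. It vanishes when all coordinates in its block vanish, and it is at least $1$ when one of them equals $\tau_n$.

For $i=(j,n,k)$ define the following functions on $U$:

$$z_{j,n}:=1-\frac{\sigma(\psi_{j,n+1})}{1+(\xi_{j,n+1,1}/\tau_{n+1})^2}\in[0,1],$$

$$G_i:=\xi_i-\sigma_n(t_j)\,\tau_n\,\gamma_k(z_{j,n}),\qquad \beta_i:=\big(1-\sigma_n(t_j)\big)\tau_n2^{-k},$$

$$P_i:=\theta(G_i-\beta_i)+\theta(-G_i-\beta_i).$$

Thus $P_i\ge0$, with equality exactly when $|G_i|\le\beta_i$. The function $z_{j,n}$ depends only on the coordinates in the block $(j,n+1)$.

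We have $P_i=\Phi_i\circ W_i$, where $\Phi_i\in C^\infty(\mathbb R^4)$ and $W_i:=(\xi_i,t_j,\xi_{j,n+1,1},\psi_{j,n+1})$. The range of $W_i$ lies in a compact box contained in $\mathbb R^3\times[0,\infty)$. For large $K_i$, the function $w\mapsto\Phi_i(w)+K_i(|w|^2+w_4)$ is convex and nondecreasing in $w_4$ on that box. Hence both

$$R_i:=K_i\big(|W_i|^2+\psi_{j,n+1}\big)\quad\text{and}\quad P_i+R_i$$

are convex on $U$. This is the composition argument of Hartman [20].

Choose $\alpha_{\iota(l)}>0$ so small that $\alpha_{\iota(l)}P_{\iota(l)}$, $\alpha_{\iota(l)}R_{\iota(l)}$ and their derivatives up to order $l$ are bounded by $2^{-l}$ on $U$. Then

$$\varphi:=\sum_{i\in I}\alpha_iP_i$$

satisfies (a), and the series can be differentiated term by term. In particular, $\nabla\varphi(x)\in E$ for all $x\in U$.

*Step 3: the zero set.* If $x\in Z\cap U$, then every $G_i(x)$ is zero, so $\varphi(x)=0$.

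Conversely, suppose that $\varphi(x)=0$ and $t_j(x)\ne0$ for some $j$. For all $n$ from some $n_0$ on, $\sigma_n(t_j(x))=1$. For these $n$ we have $\beta_{j,n,k}(x)=0$. Writing $z_n:=z_{j,n}(x)$, we therefore get

$$\xi_{j,n,k}(x)=\tau_n\gamma_k(z_n)\qquad(n\ge n_0,\ k\in\mathbb N).$$

Apply this to the block $(j,n+1)$. By (4.4) and the properties of $\psi_{j,n+1}$, for $n\ge n_0$,

$$z_n=\begin{cases}1&\text{if } z_{n+1}=0,\\[2pt] \dfrac{z_{n+1}^2}{1+z_{n+1}^2}&\text{if } z_{n+1}>0.\end{cases}$$

Both alternatives give $z_n>0$. Thus the second alternative holds for every $n\ge n_0$, and it implies $z_{n+1}\ge2z_n$. This is impossible in $(0,1]$. Hence every $t_j(x)$ is zero. Since $\iota$ is onto, $x\in Z$, which proves (b).

*Step 4: the gradients.* Fix $i_0=(j_0,n_0,k_0)\in I$. We claim that

$$|\langle\nabla\varphi(x),e_{i_0}\rangle|\le8\,|\xi_{i_0}(x)|\,\|\nabla\varphi(x)\| \tag{4.5}$$

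for every $x\in U$ satisfying

$$|t_{j_0}(x)|<2^{-n_0-1},\qquad|\xi_{i_0}(x)|<\tau_{n_0}2^{-k_0}. \tag{4.6}$$

Fix such an $x$ and evaluate all functions there. For $i=(j,n,k)$ put

$$v_i:=\sigma_n'(t_j)\,\tau_n\big(\gamma_k(z_{j,n})-2^{-k}\operatorname{sgn}G_i\big).$$

We have $\sigma_n'(t_j)\neq0$ only if $2^{-n-1}<|t_j|<2^{-n}$. For a given $j$ this happens for at most one $n$. For that $n$, (4.4) gives $\sum_k|v_{j,n,k}|\le20\cdot2^n\tau_n=2^{-n-1}$. Thus

$$\sum_{n,k}|v_{j,n,k}|\le\min\{|t_j|,\,1/4\}\quad\text{for every } j. \tag{4.7}$$

Define an operator $A$ on $\ell_1(I)$ by $(Aw)_{j,n,k}:=v_{j,n,k}\,w_{\iota(j)}$, and let $\delta_{i_0}$ be the unit vector at $i_0$. By (4.7), $\|A\|\le1/4$ and $\|A\delta_{i_0}\|_1\le|\xi_{i_0}|$. So the equation $w=\delta_{i_0}+Aw$ has a solution with $\|w-\delta_{i_0}\|_1\le2|\xi_{i_0}|$. The vector $u:=\sum_iw_ie_i$ satisfies

$$\|u-e_{i_0}\|\le8|\xi_{i_0}|.$$

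Let a dot denote differentiation at $x$ in the direction $u$, so that $\dot\xi_i=w_i$. To obtain (4.5), it suffices to show that $\dot P_i=0$ for all $i$.

By (4.6), $P_{i_0}$ vanishes near $x$. Let $i=(j,n,k)\ne i_0$. Then $\dot\xi_i=v_i\dot t_j$. Moreover,

$$\sigma_n(t_j)\,\dot z_{j,n}=0. \tag{4.8}$$

Indeed, if $\sigma_n(t_j)\ne0$, then $|t_j|>2^{-n-1}$. Hence $\sigma_{n+1}'(t_j)=0$, and by (4.6) the block $(j,n+1)$ does not contain $i_0$. It follows that $w$ vanishes on this block, so $\dot z_{j,n}=0$.

Using (4.8), we find

$$\dot G_i=\big(v_i-\sigma_n'(t_j)\tau_n\gamma_k(z_{j,n})\big)\dot t_j=(\operatorname{sgn}G_i)\,\dot\beta_i,$$

while

$$\dot P_i=\theta'(G_i-\beta_i)(\dot G_i-\dot\beta_i)-\theta'(-G_i-\beta_i)(\dot G_i+\dot\beta_i).$$

Since $\beta_i\ge0$, the first value of $\theta'$ is nonzero only if $G_i>0$, and the second only if $G_i<0$. In either case the accompanying factor is zero. Thus $\dot P_i=0$, which proves (4.5).

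Finally, let $x_\nu$, $\lambda_\nu$ and $x^*$ be as in (c). The sequence $\lambda_\nu\nabla\varphi(x_\nu)$ is bounded. For each $i_0$, condition (4.6) holds at $x_\nu$ for large $\nu$, and $\xi_{i_0}(x_\nu)\to0$. So (4.5) gives $\langle x^*,e_{i_0}\rangle=0$. By reflexivity $E$ is weak\* closed, so $x^*\in E$. All coefficients of $x^*$ in the basis $(e_i^*)$ of $E$ vanish, and hence $x^*=0$. □

**Proof of Theorem 3.1.** (iii) ⇒ (i). After translation and scaling, apply Lemma 4.2 to both convex parts of each constraint. The constraints are then weakly sequentially continuous on a ball around $\bar x$, and Lemma 4.1 applies.

(i) ⇒ (ii). A $C^\infty$ function is uniformly smooth around each point. Apply (1.3) with $\varphi_0=u^*$, $\Omega=X$ and $\varepsilon=1/\nu$.

(ii) ⇒ (iii). The space is reflexive by Lemma 4.4. If (L) failed, take $\varphi$ and $Z$ from Theorem 3.3 and a nonzero $u^*\in Z^\perp$. The origin minimizes $u^*$ on $\{\varphi=0\}$, but (3.1) contradicts Theorem 3.3(c). □

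**Proof of Theorem 3.2.** Reflexivity and (C) pass to closed subspaces, so (iii) ⇒ (i) follows from Lemmas 4.3 and 4.1. The implication (i) ⇒ (ii) is proved as above. If (ii) holds, Theorem 3.1 shows that $X$ is reflexive and that each of its closed subspaces has (L). By Lemma 4.5, $X$ has (C). □

## References

[1] J.M. Borwein, J.S. Treiman, Q.J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, Trans. Amer. Math. Soc. 350 (1998) 2409–2429.

[2] T.T.A. Nghia, A nondegenerate fuzzy optimality condition for constrained optimization problems without qualification conditions, Nonlinear Anal. 75 (2012) 6379–6390.

[3] R. Andreani, G. Haeser, J.M. Martínez, On sequential optimality conditions for smooth constrained optimization, Optimization 60 (2011) 627–641.

[4] C. Kanzow, D. Steck, D. Wachsmuth, An augmented Lagrangian method for optimization problems in Banach spaces, SIAM J. Control Optim. 56 (2018) 272–291.

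[5] E. Börgens, C. Kanzow, P. Mehlitz, G. Wachsmuth, New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, SIAM J. Optim. 30 (2020) 2956–2982.

[6] A.Y. Kruger, P. Mehlitz, Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, ESAIM Control Optim. Calc. Var. 28 (2022) 42.

[7] J. Vanderwerff, Q.J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, Proc. Amer. Math. Soc. 126 (1998) 2691–2697.

[8] J. Wells, Differentiable functions on $c_0$, Bull. Amer. Math. Soc. 75 (1969) 117–118.

[9] P. Hájek, Smooth functions on $c_0$, Israel J. Math. 104 (1998) 17–27.

[10] A.N. Godunov, Peano's theorem in Banach spaces, Funct. Anal. Appl. 9 (1975) 53–55.

[11] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation, I: Basic Theory, Springer, Berlin, 2006.

[12] G. Androulakis, E. Odell, Th. Schlumprecht, N. Tomczak-Jaegermann, On the structure of the spreading models of a Banach space, Canad. J. Math. 57 (2005) 673–707.

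[13] E. Odell, On Schreier unconditional sequences, Contemp. Math. 144 (1993) 197–201.

[14] S.J. Dilworth, E. Odell, Th. Schlumprecht, A. Zsák, Partial unconditionality, Houston J. Math. 35 (2009) 1251–1311; numbering as in arXiv:math/0510609.

[15] R.C. James, Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[16] B.S. Tsirelson, Not every Banach space contains an imbedding of $\ell_p$ or $c_0$, Funct. Anal. Appl. 8 (1974) 138–141.

[17] Th. Schlumprecht, An arbitrarily distortable Banach space, Israel J. Math. 76 (1991) 81–95.

[18] J.D. Farmer, Polynomial reflexivity in Banach spaces, Israel J. Math. 87 (1994) 257–273.

[19] R.C. James, Some self-dual properties of normed linear spaces, in: Symposium on Infinite-Dimensional Topology, Ann. of Math. Stud. 69, Princeton Univ. Press, 1972, pp. 159–175.

[20] P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959) 707–713.
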